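# Sampling or Almost Linear Space: Geometric Optimization in High-Dimensional Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frahling and Sohler gave $(1+\epsilon)$-approximations for $k$-median, $k$-means, MaxCut, average distance, maximum weighted matching (MaxWM) and maximum travelling salesperson (MaxTSP) in dynamic geometric streams, using space exponential in the dimension $d$. For the first four problems, space polynomial in $d$ is now known to suffice. We settle the other two. Both admit a $(\sqrt2+\epsilon)$-approximation in $\mathrm{poly}(d,\log\Delta,1/\epsilon)$ bits. Every fixed factor below $\sqrt2$ requires $n^{1-o(1)}$ bits for $n$ points, already when $d=O(\log n)$.

The obstruction is general. Call an objective *stable* if it changes little when all distances are slightly distorted and a small fraction of the points is replaced. We prove that every stable objective that can notice a repeated finite pattern requires $n^{1-o(1)}$ bits for some fixed accuracy. This covers TSP, minimum matching, Steiner tree and facility location. For stable objectives without a built-in size parameter we obtain a dichotomy: either a uniform sample of constant size gives any desired accuracy, or some fixed accuracy requires almost linear space.

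**Keywords:** Streaming Algorithms, Computational Geometry, Lower Bounds

## 1. INTRODUCTION

Many large data sets are collections of vectors that change over time. Indyk [15] modelled them as *dynamic geometric streams*. Points of $\{1,\dots,\Delta\}^d$ are inserted and deleted, and an algorithm with little memory must estimate a function of the remaining set. A point may be inserted only when absent and deleted only when present.

Frahling and Sohler [9] found one method that handles many problems in this model. They move the points to a few representatives chosen from nested grids. The method relies on the objective tolerating small movements and small changes of weights. Its price is a factor $\epsilon^{-O(d)}$ in the space.

We ask which objectives of this kind remain tractable when $d$ is large. Sampling works for clustering and MaxCut, but sketches can do things that samples cannot. They can count close pairs, and they can use locality-sensitive hashing to recover the neighborhood of a random point. One might therefore expect a gradual trade-off between space and accuracy for a problem such as MaxWM. We show that the space jumps from polylogarithmic to almost linear at a single approximation factor, and that almost linear lower bounds are the rule for problems that sampling does not solve.

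### 1.1 Related work

Space polynomial in $d$ suffices for $k$-median [3], $k$-means [14] and MaxCut [5]. Average distance reduces to dimension one by embedding $\ell_2$ into $\ell_1$. We know of no earlier result determining the space needed for MaxWM or MaxTSP in high dimension.

Gao et al. [10] found $\sqrt2$ as a threshold in dimension reduction for MaxWM, building on a theorem of Pirahmad, Polyanskii and Vasilevskii [22]. Our algorithm rests on the same theorem and is the easy half of our result.

Constant-factor approximations in space $n^{\gamma}$, for any fixed $\gamma>0$, are known for facility location [6] and minimum spanning tree [4]. Those papers also give lower bounds of order $\sqrt n$ for small constant factors. For the diameter, Padaki, Singal and Waingarten [21] proved that factor $c$ requires space $n^{\tilde\Omega(1/c^2)}$. Giliberti and Hajiaghayi [12] extended this to short streams. Each of these bounds concerns a single problem.

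We borrow several ideas. The Fourier analysis in Section 3.2 follows the hidden matching bounds of [11, 24]. Matching moments by rare large objects is familiar from distribution testing [23]. Deletions were used to force sketch-like behavior in [19, 13], and [16] shows the limits of such reductions. Section 4.2 adapts the degree padding of Kapralov, Mitrović, Norouzi-Fard and Tardos [17], which is related to [18]. The embedding of graph covers into the hypercube comes from [2].

### 1.2 Our Contribution

Table 1 lists our results. Throughout, $n$ is the size of the final point set. Sparse recovery reconstructs this set from $n\cdot\mathrm{poly}(d,\log\Delta)$ bits, so the exponent in our lower bounds is optimal.

| Problem | Guarantee | Space in bits | Theorem |
|---|---|---|---|
| Stable, notices a pattern | some fixed additive error | at least $n^{1-o(1)}$ | 1 |
| Stable, size-oblivious, notices none | any additive error $\epsilon$ | $O_\epsilon(\mathrm{poly}(d,\log\Delta))$ | 2 |
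| MaxWM, MaxTSP | factor $\sqrt2+\epsilon$ | $\mathrm{poly}(d,\log\Delta,1/\epsilon)$ | 3 |
| MaxWM, MaxTSP | any fixed factor below $\sqrt2$ | at least $n^{1-o(1)}$ | 3 |
| TSP, minimum matching, Steiner tree, facility location | some fixed factor above 1 | at least $n^{1-o(1)}$ | 4 |

*Table 1: The lower bounds hold for $d=O(\log n)$, $\Delta=\mathrm{poly}(n)$ and streams of length $O(n^2)$.*

In all lower bounds the accuracy is fixed first. The bound $n^{1-\gamma}$ then holds for every $\gamma>0$.

The proof has three steps. Section 3 shows that, on inputs made of many small configurations, an algorithm with $n^{1-\gamma}$ bits can learn only the frequencies of certain tightly connected subconfigurations. Section 4 builds configurations from graphs so that these frequencies depend only on neighborhoods of bounded radius. Section 5 shows that a stable objective determined by such neighborhoods ignores every pattern. There, stability says that very long connections between points do not matter, and we prove that if connections of length $2\ell$ do not matter, neither do those of length $\ell$.

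## 2. PRELIMINARIES

After translating and rescaling, input points lie in the unit ball on a grid of width $1/\Delta$. Algorithms make one pass and have free access to random bits. They must succeed with probability $2/3$ on every consistent stream of length at most $n^3$ that ends with $n$ points. An $\alpha$-approximation returns a value between $Opt/\alpha$ and $Opt$.

An *objective* $f$ assigns a number to every finite multiset in a Euclidean unit ball of any dimension.

**DEFINITION 2.1 (STABILITY).** *Two $n$-point multisets are $\eta$-close if they can be numbered $p_1,\dots,p_n$ and $q_1,\dots,q_n$ so that, after discarding at most $\eta n$ indices, $\big|\|p_i-p_j\|-\|q_i-q_j\|\big|\le\eta$ for all $i,j$. An objective is $\Lambda$-stable if $|f(P)-f(Q)|\le\Lambda\sqrt\eta$ whenever $P$ and $Q$ are $\eta$-close.*

Average distance, $\mathrm{MaxCut}/n^2$, $\mathrm{MaxWM}/n$ and $\mathrm{MaxTSP}/n$ are clearly stable. Section 7 gives more examples.

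**DEFINITION 2.2 (PATTERNS).** *A pattern is a finite list $X$ of points $x=(u_x,r_xw_x)$ in the unit ball of an orthogonal sum $U\oplus Z$, where $r_x\ge0$ and $\|w_x\|=1$. To form $X_n$, take $\lfloor n/|X|\rfloor$ copies of $X$ that share $U$ and use mutually orthogonal copies of $Z$. Then add copies of the origin to reach $n$ points. The scrambled pattern $X^\circ$ has the same $u_x$ and $r_x$, but pairwise orthogonal $w_x$. We say that $f$ notices $X$ if $f(X_n)-f(X^\circ_n)$ does not tend to $0$.*

For example, MaxWM notices a pair of antipodal unit vectors. A sample of $o(\sqrt n)$ points cannot tell $X_n$ from $X_n^\circ$, since it is unlikely to meet any copy twice.

Fix a pattern $X$ with all $r_x>0$. A *window* is a finite set $W$ whose elements are labelled by members of $X$, together with a positive semidefinite matrix $K$ indexed by $W$. The diagonal entries of $K$ are $1$, and the others lie in $(-1,1)$. Subsets of windows are windows. We regard $W$ as a pattern by choosing unit vectors $w_i$ with Gram matrix $K$ and placing an element $i$ with label $x$ at $(u_x,r_xw_i)$. This defines $W_n$.

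We use two hypercontractive inequalities (see [20]).

- **Bonami.** If $\phi:\{0,1\}^m\to\{0,1\}$ has mean $p$ and $0\le\lambda\le1$, then $\sum_I\lambda^{|I|}\hat\phi(I)^2\le p^{2/(1+\lambda)}$.
- **Nelson.** For $t\ge2$, the Gaussian noise operator with correlation at most $(t-1)^{-1/2}$ is a contraction from $L_2$ to $L_t$ in every dimension.

## 3. INDISTINGUISHABLE POINT SETS

Fix an integer $t\ge3$ and put $\rho=t^{-2}$.

**DEFINITION 3.1.** *A set of $t$ elements of a window is scattered if $|K(i,j)|\le\rho$ for all distinct $i,j$ in it. A window $T$ is split if it has a partition into nonempty sets $T_1,T_2$ with*
$$K_T=\rho K'+(1-\rho)(K_{T_1}\oplus K_{T_2})$$
*for some positive semidefinite $K'$. A nonempty window is tight if it is not split and contains no scattered set. Windows $W,W'$ are alike if, for every tight $T$, they have the same number of subsets isomorphic to $T$ after division by $|W|$ and $|W'|$, respectively.*

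We show that if $W,W'$ are alike, then small perturbations of $W_n$ and $W'_n$ cannot be distinguished in small space.

### 3.1 Moves

Consider finite formal real combinations of isomorphism classes $[Y]$ of nonempty windows. Put $[\emptyset]=0$ and $\|\sum a_Y[Y]\|=\sum|a_Y|\,|Y|$. A *move* is a combination
$$\sum_{S\subseteq T}(-1)^{|S|}[Y\setminus S],$$
where $T$ is a scattered set in a window $Y$.

**LEMMA 3.2.** *Let $W,W'$ be alike and $\eta>0$. There are nonnegative combinations $\nu,\nu'$ of norm at most $\eta$ such that*
$$\mu=[W]/|W|+\nu\qquad\text{and}\qquad\mu'=[W']/|W'|+\nu'$$
*differ by a linear combination of moves. Both are positive on every nonempty window occurring in these moves.*

**Proof:** Let $\mathcal M$ be the span of the moves. Put $\partial T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}[S]$, so that $[Y]=\sum_{T\subseteq Y}\partial T$. If $T$ contains a scattered set, then $\partial T\in\mathcal M$.

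We claim that $\partial T$ lies in the closure of $\mathcal M$ when $T$ is split. By the Hahn–Banach theorem, it suffices to show $F(\partial T)=0$ for every bounded linear functional $F$ vanishing on $\mathcal M$.

Fix nonempty $S_1\subseteq T_1$ and $S_2\subseteq T_2$, and vectors $y_i$ with Gram matrix $K'$. Form a window $Y_{a,b}$ from $a$ copies of $S_1$ and $b$ copies of $S_2$. In each copy, element $i$ is represented by $\sqrt\rho\,y_i+\sqrt{1-\rho}\,z_i$. Here the $z_i$ have Gram matrix $K_{S_1}$ or $K_{S_2}$ and lie in a new orthogonal subspace for each copy. Then $Y_{1,1}\cong S_1\cup S_2$, and entries between different copies have absolute value at most $\rho$.

The $t$-th difference of $F([Y_{a,b}])$ in the variable $a$ is a sum of terms $F(\partial T')$ in which $T'$ meets $t$ different copies. Every such $T'$ contains a scattered set, so the difference is zero. The same holds for $b$. Thus $F([Y_{a,b}])$ is a polynomial in $a,b\ge0$. It is bounded by $O(a+b)$, so it is linear. Hence
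$$F([S_1\cup S_2])=F([S_1])+F([S_2]).$$
This also holds if $S_1$ or $S_2$ is empty. The alternating sum over $S_1,S_2$ gives $F(\partial T)=0$.

Now expand $[W]/|W|-[W']/|W'|$ into terms $\partial T$. The tight terms cancel, so this difference is within $\eta/2$ of some $\zeta\in\mathcal M$. Write it as $\zeta+\nu'-\nu$, using the positive and negative parts of the error. Finally, add to both $\nu$ and $\nu'$ the same small positive weight on each window occurring in the moves of $\zeta$. □

### 3.2 Simultaneous protocols

Fix $\eta<1/10$ and $\mu,\mu'$ from Lemma 3.2. Let $N$ be the largest size of a window in their supports, and put $m=(1-2\eta)n$.

We define an input $I(\mu)$ for $N$ players. For each $Y$, take a Poisson number of copies with mean $m\mu(Y)$. Independently for each copy:

1. Assign its elements to the players by a uniformly random injection.
2. Draw standard Gaussian vectors $\xi_i\in\mathbb R^{d'}$, $i\in Y$, with joint covariance $K\otimes I$.
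3. Give $\xi_i$ and the label of $i$ to the assigned player.

Each player sees an unordered set. Moves preserve the total weight of each label. Hence every player's set has the same law $Q$, a labelled Poisson process, under both $I(\mu)$ and $I(\mu')$.

In a *simultaneous protocol*, each player sends one message to a referee, and everyone shares random bits.

**LEMMA 3.3.** *Let $2/t<\gamma<1$. A simultaneous protocol with messages of $s=O(n^{1-\gamma})$ bits distinguishes $I(\mu)$ from $I(\mu')$ with advantage $o(1)$.*

**Proof:** Fix the shared randomness and assume $s\ge\log n$. Regard the injection as part of each window. A restriction of a uniform injection is uniform, so each move is an average of moves with a fixed injection.

For such a move $(Y,T)$, let $D^\pm$ be the distribution giving $Y\setminus S$ probability $2^{-t}(1\pm(-1)^{|S|}/4)$, for $S\subseteq T$. The move is a multiple of $D^+-D^-$. Therefore $\mu-\mu'=\sum_i\alpha_i(D_i-D_i')$, where $\alpha_i>0$ and each pair $\{D_i,D'_i\}$ has the form $\{D^+,D^-\}$.

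Pass from $\mu$ to $\mu'$ in $R$ rounds. In each round, for each $i$ in turn, subtract $\alpha_iD_i/R$ and add $\alpha_iD'_i/R$. Every round starts on the segment between $\mu$ and $\mu'$. By the positivity in Lemma 3.2, no weight becomes negative if $R$ is a large constant. It thus suffices to compare $\nu_0+\alpha D^+$ with $\nu_0+\alpha D^-$, for fixed $\nu_0\ge0$ and $\alpha>0$.

Condition on the input generated by $\nu_0$ and on the number $m_0$ of other windows. With probability $1-o(1)$ we have $m_0=\Theta(n)$. For each of these windows, draw the vectors of all of $Y$ and reveal them to the referee. Only the sets $S$ remain hidden.

Let $1,\dots,t$ be the players assigned to $T$. The message of player $j$ depends on its vectors $\xi^j\in\mathbb R^{m_0d'}$ and on bits $b^j\in\{0,1\}^{m_0}$ recording which of them are removed. Let $\phi_{j,a}(b^j)$ indicate that the message is $a$, and put
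$$A_j(I)=\sum_a|\hat\phi_{j,a}(I)|\le1\qquad(I\subseteq[m_0]).$$
This is a function of $\xi^j$. Given the vectors, the messages $(a_1,\dots,a_t)$ have probability $\sum_I(\pm1/4)^{|I|}\prod_j\hat\phi_{j,a_j}(I)$. The total variation distance is therefore at most
$$\sum_{I\ne\emptyset}4^{-|I|}\,\mathbf E\prod_{j=1}^tA_j(I).\tag{1}$$

Let $p_a$ be the mean of $\phi_{j,a}$, and omit messages with $p_a=0$. Cauchy–Schwarz gives $A_j(I)^2\le\sum_a\hat\phi_{j,a}(I)^2/p_a$. By Parseval, $\sum_IA_j(I)^2\le2^s$. So the terms of (1) with $|I|>s$ sum to at most $2^{-s}$.

For $1\le\ell\le s$, Bonami's inequality with $\lambda=\ell/(2s)$ gives
$$\sum_I\lambda^{|I|}A_j(I)^2\le\sum_ap_a^{1-2\lambda}\le2^{2\lambda s}=2^\ell .$$
Inputs are unordered, so $\mathbf E A_j(I)^2$ depends only on $|I|$. For $|I|=\ell$ we obtain
$$\mathbf EA_j(I)^2\le(4s/\ell)^\ell\Big/\binom{m_0}{\ell}\le(4s/m_0)^\ell .$$

Because $T$ is scattered, multiplying the off-diagonal entries of $K_T$ by $t$ leaves a diagonally dominant, hence positive semidefinite, matrix. We can therefore write $\xi^j=t^{-1/2}y^j+(1-1/t)^{1/2}z^j$. All these vectors are standard Gaussian, and the $z^j$ are independent of each other and of $(y^1,\dots,y^t)$. Average over the $z^j$, then apply Hölder's and Nelson's inequalities:
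$$\mathbf E\prod_jA_j(I)\le\prod_j\big(\mathbf EA_j(I)^2\big)^{1/2}\le(4s/m_0)^{\ell t/2}.$$
The remaining terms of (1) sum to at most $\sum_{\ell\ge1}\big(m_0(4s/m_0)^{t/2}\big)^\ell$. This is $o(1)$ because $\gamma t>2$. □

### 3.3 Deletions

A streaming algorithm is more powerful than a simultaneous protocol, since it can react to earlier points. We remove this advantage by hiding the input among many points that are deleted later.

**LEMMA 3.4.** *Let $W,W'$ be alike, $2/t<\gamma<1$ and $0<\eta<1/10$. Let $\Delta=n^5$ and $d\ge\dim U+d'$, where $d'=\lceil C_0\eta^{-2}\log n\rceil$ for an absolute constant $C_0$. For large $n$, no algorithm with $n^{1-\gamma}$ bits distinguishes inputs $10\eta$-close to $W_n$ from inputs $10\eta$-close to $W'_n$.*

**Proof:** Let $P_j$ be the set of player $j$, and let $J_j$ be the union of $n-1$ independent samples from $Q$. A vector $\xi$ with label $x$ stands for the point $(1-2\eta)(u_x,r_x\xi/\sqrt{d'})$, rounded to the grid. Consider the following stream.

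1. For $j=1,\dots,N$, insert $P_j\cup J_j$ in lexicographic order.
2. Delete all $J_j$.
3. Insert points from a fixed list of distinct grid points until $n$ points are present.

With probability $1-o(1)$, all of the following hold. The stream has length $O(n^2)$. The sets $P_j$ contain fewer than $n$ points in total, and at least $(1-3\eta)n$ of them belong to copies of $W$, respectively $W'$. No two points coincide, since each pair does so with probability $O(\sqrt{d'}/\Delta)$. By the Johnson–Lindenstrauss lemma, replacing unit vectors by the vectors $\xi/\sqrt{d'}$ preserves all norms and distances within a factor $1\pm\eta$. So the stream is consistent, and its final set is $10\eta$-close to $W_n$, respectively $W'_n$.

Suppose an algorithm distinguishes the two cases. Add counters for the time and the number of points, so that its state has $s=O(n^{1-\gamma})$ bits. Fix its randomness so that its advantage is at least $1/3-o(1)$. Let $\sigma_j$ be its state after $P_j\cup J_j$.

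For a fixed starting state $\sigma_{j-1}$, the state $\sigma_j$ is a symmetric function of $n$ independent samples from $Q$. Its mutual information with any one of them is therefore at most $s/n$. By Pinsker's inequality, conditioning on $P_j$ changes the law of this transition by at most $\sqrt{s/n}$ in expected variation distance.

Generate states $\bar\sigma_1,\dots,\bar\sigma_N$ from shared randomness, using the unconditioned transitions. They are independent of the players' sets, so the preceding bound applies at each step from $\bar\sigma_{j-1}$. Coupling step by step shows that $(P,\sigma)$ and $(P,\bar\sigma)$ have variation distance at most $N\sqrt{s/n}=o(1)$.

The shared randomness also lists $n2^s$ independent candidates for each $J_j$. Player $j$ sends the index of the first candidate that, together with $P_j$, takes $\bar\sigma_{j-1}$ to $\bar\sigma_j$. Up to an error $o(1)$, we may analyze this with $\sigma$ in place of $\bar\sigma$. If the transition probabilities given $P_j$ and $\sigma_{j-1}$ are $q_\tau$, the search fails with probability
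$$\sum_\tau q_\tau(1-q_\tau)^{n2^s}\le1/n .$$
Given $(P,\sigma)$, the true sets $J_j$ are independent, each conditioned on its own transition. Successful searches produce exactly this law.

The referee starts from the last state and performs steps 2 and 3. This is a simultaneous protocol with messages of $s+O(\log n)$ bits and advantage $1/3-o(1)$, contradicting Lemma 3.3. □

## 4. FRAMES

We now construct windows that are alike. Fix $0<\delta<1$. In this section we assume that the directions of $X$ lie in one orbit of a finite orthogonal group $G$, say $w_x=\pi_xw$ with $\pi_x\in G$. Section 5 removes this assumption.

A *frame* is a finite bipartite graph between *hubs* and *sites*. Every site has a label in $X$, and every hub has exactly one neighbor with each label. A nonempty set of sites is declared *real*. Real sites will become points, and each hub will arrange its neighbors like $X$.

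The *view* of depth $0$ of a vertex records whether it is a hub, its label, and whether it is real. The view of depth $j+1$ adds the multiset of depth-$j$ views of its neighbors. If the girth exceeds $2j+1$, the depth-$j$ view determines the ball of radius $j$ [1]. Two frames are *$h$-equivalent* if the depth-$h$ view of a uniformly random real site has the same law in both.

A *cover* of a frame is a frame with a map onto it that is bijective on neighborhoods, preserves depth-$0$ views, and has fibers of equal size. A frame is $h$-equivalent to its covers for every $h$.

### 4.1 From frames to windows

The *cube cover* $C(H)$ of a graph $H$ with edge set $E$ has vertices $(v,a)$, where $a\in\mathbb F_2^E$. Each edge $e=vv'$ joins $(v,a)$ to $(v',a+e)$. Suppose $(v,a)$ and $(v',a')$ lie in one component. Then the edge set $a+a'$ has odd degree exactly at $v$ and $v'$, or nowhere if $v=v'$. Consequently,
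$$a+a'\text{ contains a cycle or is a path from }v\text{ to }v'.\tag{2}$$
A cycle in $C(H)$ uses each edge of $H$ an even number of times. So the cube cover at least doubles the girth.

Choose an integer $R$ with $\delta^R\le\rho$, put $h=(2^t+2t)R$, and fix any $g\ge2h+1$. A *model* of a frame $\Gamma$ is a cover $H$ of girth greater than $g$, with a unit vector $w_v$ for every site, that has the following property. If a path of length at most $g$ joins sites $v,v'$ and its sites have labels $x_0,\dots,x_j$, then
$$\langle w_v,w_{v'}\rangle=\prod_{i=1}^j\langle w_{x_{i-1}},w_{x_i}\rangle.\tag{3}$$

**CLAIM 4.1.** *Every frame has a model.*

**Proof:** Take cube covers until the girth exceeds $g$, and let $\mathcal B$ be the resulting set of hubs. Take a further cover with vertices $(v,\theta)$, $\theta\in G^{\mathcal B}$. If hub $b$ has a neighbor $v$ with label $x$, join $(b,\theta)$ to $(v,\theta')$, where $\theta'$ arises by replacing $\theta_b$ with $\theta_b\pi_x$. Give the site $(v,\theta)$ the vector $\bigotimes_b\theta_bw$.

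A path of length at most $g$ passes over each $b\in\mathcal B$ at most once. Passing over $b$ from label $x$ to label $y$ changes only factor $b$, and contributes $\langle\pi_xw,\pi_yw\rangle$. This proves (3). □

The *window of the model* consists of the real sites of $C(H)$. Within a component, put
$$K\big((v,a),(v',a')\big)=\langle w_v,w_{v'}\rangle\,\delta^{|a+a'|}.$$
Between components put $K=0$. Each block is an entrywise product of positive semidefinite matrices. By (2), distinct vertices in a component have $a\ne a'$. Thus $K$ defines a window.

**LEMMA 4.2.** *The windows of any models of two $h$-equivalent frames are alike.*

**Proof:** We first show that a tight set $T$ has diameter less than $h$ in $C(H)$. It lies in one component, since otherwise it is split. Choose a maximal subset of $T$ whose vectors $a$ have pairwise Hamming distance greater than $R$. There are fewer than $t$ such *centers*, since $T$ contains no scattered set. Assign every element of $T$ to a center within Hamming distance $R$.

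Let $E_0$ consist of the edges of $H$ on paths of length at most $R$ starting at the projection of a center. By (2), an element and its center differ only in coordinates from $E_0$. Hence the coordinates outside $E_0$ induce fewer than $2^t$ different nontrivial bipartitions of $T$.

Suppose $R$ coordinates induce the same one. Removing their factors from $K_T$ leaves a positive semidefinite matrix, and these factors only multiply the entries across the bipartition by $\delta^R\le\rho$. Then $T$ is split, a contradiction. So fewer than $2^tR$ coordinates outside $E_0$ vary on $T$.

Now suppose two elements of $T$ have $|a+a'|\ge h$. By (2) and the girth, $a+a'$ contains a path with exactly $h$ edges. This is a shortest path in $H$, so at most $2R$ of its edges lie within distance $R$ of any one center's projection. It therefore has at least $h-2tR=2^tR$ edges outside $E_0$, a contradiction. Thus $a+a'$ is a path of length less than $h$, and it lifts to a path between the two elements.

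It follows that all tight sets containing a given site lie in its ball of radius $h$. The view determines this ball, and (3) determines $K$ on it. The number of copies of a tight window $T$ per real site is $1/|T|$ times the expected number containing a random real site. This number is the same for both frames. □

### 4.2 Padding

Let $V$ be a finite set of at least two *ports*. A *plan* has a finite set of *nodes* and a list of *links*, each of which maps $V$ to the nodes. A constant link is a *loop*. A node has *degree* $a$ if, for every port, exactly $a$ links send that port to the node.

All nodes have the same view of depth $0$. The view of depth $j+1$ of a node $u$ is a multiset with one entry for each port $v$ and link $\lambda$ with $\lambda(v)=u$. The entry records $v$ and the depth-$j$ views of the nodes $\lambda(v')$, indexed by $v'\in V$.

Suppose all degrees are $a$ or $b$, where $a<b$. To *pad* the plan with a parameter $M>b$, first take $M$ disjoint copies of it. For each original node $u$ of degree $a$, add $b-a$ new nodes. For each such new node $z$, each copy $u'$ of $u$ and each port $v$, add a link sending $v$ to $u'$ and all other ports to $z$. The old nodes now have degree $b$, and the new ones have degree $M(|V|-1)>b$.

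**LEMMA 4.3.** *For all $h\ge1$ and $\eta>0$ there are plans $\Pi_0,\Pi_1$, each with a set of principal nodes, such that:*

1. *The two plans have the same multiset of depth-$h$ views.*
2. *In each plan, all but an $\eta$-fraction of the nodes are principal.*
3. *Each principal node of $\Pi_1$ has one designated loop. Every other link in either plan sends at most one port to a principal node.*

**Proof:** To start $\Pi_0$, pad a single node without links, using $a=0$ and $b=1$. This gives $M$ nodes of degree $1$ and one of degree $M(|V|-1)$. Start $\Pi_1$ with the same degrees, using only loops. The $M$ nodes of degree $1$, and all their later copies, are principal. The two plans have the same depth-$1$ views.

Now pad both plans $h-1$ times with the same parameters. Padding preserves property 3. Each step adds at most a $(b-a)/M$ fraction of new nodes, so large parameters give property 2.

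For property 1, we claim that the depth-$j$ view of a node $u$ before padding determines the depth-$(j+1)$ views of its copies and of its new nodes afterwards. For $j=0$ this holds because their degrees are fixed. For the induction step, let $j\ge1$. The depth-$j$ view of $u$ gives the depth-$(j-1)$ views along its old links, and hence their depth-$j$ views after padding. It also tells whether $u$ has degree $a$. The new links involve only copies of $u$ and its new nodes, whose depth-$j$ views are known by induction. This proves the claim. So each padding increases by one the depth to which the two multisets agree. □

We write $\Gamma=A\cup B$ when the hubs of a frame are divided into two classes and every site adjacent to both classes is real. The frames $A$ and $B$ each consist of one class of hubs, their neighbors, and all real sites.

Let $V$ be the set of real sites. A plan $\Pi$ over $V$ defines a frame $\Pi[A,B]$ as follows. Take a copy of $A$ for each node and a copy of $B$ for each link $\lambda$. Identify site $v\in V$ of the latter with site $v$ in the copy of $A$ at $\lambda(v)$.

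**CLAIM 4.4.** *The frames $\Pi_0[A,B]$ and $\Pi_1[A,B]$ are $h$-equivalent.*

**Proof:** The depth-$j$ view of a vertex in a copy of $A$ is determined by its position in $A$ and the depth-$j$ view of its node. For any other vertex, it is determined by its position in $B$ and the depth-$j$ views of the nodes of its link. Both statements follow together by induction on $j$. Now apply property 1. □

## 5. STABLE OBJECTIVES

### 5.1 The lower bound

**THEOREM 1.** *For all $c,\Lambda>0$ there are $\epsilon,C>0$ with the following property. Let $f$ be $\Lambda$-stable, let $X\subset U\oplus Z$ be a pattern, and let $0<\gamma<1$. For all sufficiently large $n$ with $|f(X_n)-f(X^\circ_n)|\ge c$, estimating $f$ within additive error $\epsilon$ in a dynamic stream requires more than $n^{1-\gamma}$ bits. This holds for $d\ge\dim U+C\log n$ and $\Delta=n^5$.*

**Proof:** *Preparing the pattern.* An arbitrarily small perturbation makes all $r_x$ positive. We can also put the directions into one finite orbit while changing their inner products arbitrarily little. To see this, take $q$ independent Gaussian linear forms and record their values on each $w_x$. As $q\to\infty$, the lists divided by $\sqrt q$ reproduce the inner products, and the distances between their sorted versions tend to $0$. Replace the $i$-th smallest entry of every list by the $i$-th smallest entry of the first list, and normalize. The resulting unit vectors are coordinate permutations of one another.

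Let $\tilde X$ arise from the perturbed pattern by multiplying the off-diagonal inner products of the directions by $\delta^2$. Changing these inner products by at most $\tau$ changes distances by at most $\sqrt{2\tau}$. So we can choose $\delta<1$, depending only on $c$ and $\Lambda$, such that
$$|f(\tilde X_n)-f(\tilde X_n^\circ)|\ge c/2\tag{4}$$
for the values of $n$ in question.

*Parameters.* Choose a power of two $L$ with $L\Lambda(2\delta^L)^{1/4}\le c/8$. Put $\beta=c/(100L)$ and $\epsilon=\beta/4$. Choose $\eta<1/10$ with $\Lambda\sqrt{10\eta}\le\beta/4$. This fixes $C$ through Lemma 3.4. None of these choices depends on $X$ or $\gamma$. Finally, take $t>2/\gamma$, and apply Section 4 to the perturbed pattern with $g\ge L$.

Suppose algorithms with $n^{1-\gamma}$ bits exist for an infinite set $\mathcal N$ of values $n$ satisfying (4). For frames $\Gamma,\Gamma'$ define
$$D(\Gamma,\Gamma')=\sup\ \limsup_{n\in\mathcal N}|f(W_n)-f(W'_n)|,$$
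where the supremum is over the windows $W,W'$ of their models. The function $D$ satisfies the triangle inequality. Moreover,
$$D(\Gamma,\Gamma')\le\beta\quad\text{if }\Gamma,\Gamma'\text{ are }h\text{-equivalent}.\tag{5}$$
Indeed, their windows are alike by Lemma 4.2. A gap greater than $2\epsilon+2\Lambda\sqrt{10\eta}$ would let us threshold the estimate and contradict Lemma 3.4. By (5), a bound for one pair of models gives a bound on $D$ with an extra $2\beta$.

Call $B$ *$\ell$-long* if every non-backtracking walk of positive length in $B$ between real sites has length at least $\ell$. Covers preserve this property. Let $e(\ell)$ be the supremum of $D(A\cup B,A)$ over all frames $A\cup B$ with $B$ $\ell$-long.

*Very long connections.* We claim that
$$e(L)\le\Lambda(2\delta^L)^{1/4}+2\beta.\tag{6}$$
Let $H$ be a model of $A\cup B$. Its part $H_A$ above $A$ is a model of $A$. The subgraph of $C(H)$ above $H_A$ consists of disjoint copies of $C(H_A)$. Set to zero all entries of $K$ between different components of this subgraph. The result is an orthogonal union of copies of the window of $H_A$.

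Consider an entry that changes. By (2), its edge set $a+a'$ contains a cycle or is a path through a hub of $B$. In the second case, a maximal subpath in $B$ has real endpoints. In both cases $|a+a'|\ge L$. Entries thus change by at most $\delta^L$, and stability gives (6).

*Halving the length.* We claim that
$$e(\ell)\le2e(2\ell)+9\beta.\tag{7}$$
Let $B$ be $\ell$-long. Take a cover $A^*\cup B^*$ with girth at least $2\ell$ and at least two real sites. Put $\Gamma_i=\Pi_i[A^*,B^*]$, using Lemma 4.3. Obtain $\Gamma_i'$ from $\Gamma_i$ by keeping as real only the real sites of principal nodes. If the fraction of other nodes is small enough, comparing the two frames in the same model and using stability gives $D(\Gamma_i,\Gamma'_i)\le3\beta$. Claim 4.4 gives $D(\Gamma_0,\Gamma_1)\le\beta$.

Write $\Gamma'_i=A_i\cup B_i$. Here $A_i$ contains the copies of $A^*$ at principal nodes and, for $i=1$, the copies of $B^*$ at their designated loops. Then $A_1$ is a cover of $A\cup B$, and $A_0$ is a cover of $A$. (Isolated sites that are not real play no role.)

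Each $B_i$ is $2\ell$-long. To check this, take a non-backtracking walk in $B_i$ between real sites. It starts and ends in copies of $B^*$ that each have just one real port, by property 3. If it meets no port in its interior, it is a closed walk within one copy, so its length is at least the girth. Otherwise, its segments before the first interior port and after the last one each have length at least $\ell$.

Thus $D(\Gamma'_i,A_i)\le e(2\ell)$. Summing along the chain
$$A\cup B,\quad A_1,\quad\Gamma'_1,\quad\Gamma_1,\quad\Gamma_0,\quad\Gamma'_0,\quad A_0,\quad A$$
proves (7).

*Conclusion.* Equations (6) and (7) give
$$e(1)\le L\big(\Lambda(2\delta^L)^{1/4}+11\beta\big)<c/4 .$$
Let $B$ be a single hub with $|X|$ real neighbors, and let $A$ consist of those sites alone. Each frame is its own model, with the vectors $w_x$. Their windows are orthogonal unions of copies of $\tilde X$ and $\tilde X^\circ$, respectively. So (4) gives $e(1)\ge c/2$, a contradiction. □

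### 5.2 A dichotomy

An objective may notice no fixed pattern and still need much space. An example is $k$-median with $k=\sqrt n$, which has a size built into its definition. The next condition excludes such objectives.

View an input $P\subset U\oplus Z$ as a pattern, and write its points as $(u_p,z_p)$. Its *coherence* is the average of $\langle z_p,z_q\rangle^2$ over all ordered pairs, including $p=q$.

**DEFINITION 5.1.** *An objective $f$ is size-oblivious if for all $\epsilon>0$ and $a\ge0$ there is $\eta>0$ as follows. Whenever $\dim U\le a$, $|P|\ge1/\eta$ and the coherence is at most $\eta$, we have $|f(P)-f(P_{m|P|})|\le\epsilon$ for every integer $m\ge1$.*

**REMARK 5.2.** All transport objectives are stable and size-oblivious. Such an objective maximizes the expectation of a Lipschitz function of the distances among $q$ random points, over all joint laws with uniform marginals on $P$. Fractional matching is the case $q=2$.

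Stability and $f(P_{m|P|})\ge f(P)$ are immediate. For the reverse inequality, divide a random tuple in $P_{m|P|}$ into blocks according to the copy. Its *type* records this division and, to precision $\epsilon$, all distances and all pairs $(u_p,\|z_p\|)$. The number $M$ of types depends only on $q,a,\epsilon$. Given the type, resample the blocks independently and map them into $P$. This preserves the marginals. A type of probability $\pi$ has conditional marginal densities at most $1/\pi$. Hence $\mathbf E|\langle z,z'\rangle|\le M\sqrt\eta$ across blocks, and the value changes by $O(\epsilon)$ for small $\eta$.

**THEOREM 2.** *Let $f$ be stable and size-oblivious. Exactly one of the following holds.*

*(a) For every $\epsilon>0$ there is $s$ such that, for every $P$ with $|P|\ge s$, a uniform sample $S$ of size $s$ satisfies $|f(S)-f(P)|\le\epsilon$ with probability at least $3/4$. In particular, $O_\epsilon(\mathrm{poly}(d,\log\Delta))$ bits suffice in dynamic streams.*

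*(b) There is $\epsilon>0$ such that additive error $\epsilon$ requires $n^{1-o(1)}$ bits for infinitely many $n$, with $d=O(\log n)$ and $\Delta=n^5$.*

**Proof:** The two cases exclude each other. If $f$ notices a pattern, Theorem 1 gives (b). Suppose it notices none.

Fix $\epsilon$, and let $\eta(a)$ be as in Definition 5.1. Put $a_0=0$ and $a_{j+1}=a_j+\lceil20/\eta(a_j)\rceil$. The average of $pp^{\mathsf T}$ over $P$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with sum at most $1$. For some $j\le\epsilon^{-3}$, those with indices in $(a_j,a_{j+1}]$ sum to at most $\epsilon^3$.

Remove these eigendirections to obtain $P'$. At most an $\epsilon$-fraction of the points moves by more than $\epsilon$. Let $U$ be spanned by the first $a_j$ eigenvectors. The coherence of $P'$ is
$$\sum_{i>a_{j+1}}\lambda_i^2\le1/a_{j+1}\le\eta(a_j)/20 .$$

Let $S'$ be the image of $S$ in $P'$. Its expected coherence is at most $\eta(a_j)/20+1/s$. For $s$ large in terms of $\epsilon$ and $f$, the following hold together with probability at least $3/4$:

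- The coherence of $S'$ is at most $\eta(a_j)$.
- $S$ and $S'$ are $2\epsilon$-close.
- Over a fixed partition of the unit ball of $U\oplus\mathbb R$ into cells of diameter $\epsilon$, the laws of $(u_p,\|z_p\|)$ in $P'$ and $S'$ have variation distance at most $\epsilon$.

Let $n'$ be a large multiple of $s|P|$. By the last property, $(P')^\circ_{n'}$ and $(S')^\circ_{n'}$ are $O(\epsilon)$-close. Now use size-obliviousness and the fact that neither $P'$ nor $S'$ is noticed:
$$f(P')\approx f(P'_{n'})\approx f((P')^\circ_{n'})\approx f((S')^\circ_{n'})\approx f(S'_{n'})\approx f(S').$$
Thus $|f(P)-f(S)|=O(\epsilon+\Lambda\sqrt\epsilon)$, and rescaling $\epsilon$ gives (a). Uniform samples can be maintained under deletions [8]. Inputs with fewer than $s$ points are recovered exactly. □

## 6. MAXIMUM MATCHING AND MAXIMUM TSP

For these two problems we can locate the threshold exactly. For MaxWM we assume that $n$ is even. Let $Star(P)=\min_c\sum_{p\in P}\|p-c\|$ be the $1$-median cost. The triangle inequality gives $\mathrm{MaxWM}\le Star$ and $\mathrm{MaxTSP}\le2\,Star$. The gap between matchings and stars was studied in [7].

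**LEMMA 6.1.** [22] *Two disjoint point sets $P,Q$ of equal size have a perfect matching between them of weight at least $Star(P\cup Q)/\sqrt2$.*

**Proof:** We include the argument for completeness. Choose a matching $(p_i,q_i)$ maximizing $\sum\|p_i-q_i\|^2$. Translate so that $o=0$ minimizes $\max_i\langle p_i-o,q_i-o\rangle$, and call this minimum $v$. There is a probability vector $\lambda$, supported on indices attaining $v$, with $\sum\lambda_i(p_i+q_i)=0$. Exchanging partners does not improve the matching, so
$$\langle p_i,q_i\rangle+\langle p_j,q_j\rangle\le\langle p_i,q_j\rangle+\langle p_j,q_i\rangle .$$
Averaging with weights $\lambda_i\lambda_j$ gives $v\le-\|\sum\lambda_ip_i\|^2\le0$. Therefore $\|p_i-q_i\|\ge(\|p_i\|+\|q_i\|)/\sqrt2$ for every $i$. □

**LEMMA 6.2.** $\mathrm{MaxTSP}(P)\ge(1-O(n^{-1/4}))\sqrt2\,Star(P)$.

**Proof:** Put the median at the origin. By its optimality, there are vectors $y_p$ with $\|y_p\|\le1$, $\langle y_p,p\rangle=\|p\|$ and $\sum y_p=0$. Let $S$ be a random subset of size $2b$, and let $\bar y$ be the mean of $y_p$ over $S$. For every $c$,
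$$(1+\|\bar y\|)\sum_{p\in S}\|p-c\|\ge\sum_{p\in S}\langle y_p-\bar y,p-c\rangle\ge(1-\|\bar y\|)\sum_{p\in S}\|p\| .$$
A second moment calculation gives $\mathbf E[\|\bar y\|\mid p\in S]\le2/\sqrt b$. Hence
$$\mathbf E\,Star(S)\ge(1-4/\sqrt b)(2b/n)\,Star(P).$$

Take $b=\lfloor\sqrt n\rfloor$ and choose $b$ disjoint random groups of size $b$. Match consecutive groups by Lemma 6.1. These $b-1$ matchings form disjoint paths, which extend to a tour. Their expected weight gives the bound. □

**THEOREM 3.** *For every $\epsilon>0$, MaxWM and MaxTSP have $(\sqrt2+\epsilon)$-approximations in dynamic streams using $\mathrm{poly}(d,\log\Delta,1/\epsilon)$ bits. For every fixed $\alpha<\sqrt2$, an $\alpha$-approximation of either problem requires $n^{1-o(1)}$ bits, with $d=O_\alpha(\log n)$ and $\Delta=\mathrm{poly}(n)$.*

**Proof:** For the upper bound, the algorithm of [3] approximates $Star(P)$ within $1+\epsilon$ in the stated space. Apply Lemmas 6.1 and 6.2 and rescale $\epsilon$. If $n=O(\epsilon^{-4})$, use sparse recovery instead.

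For the lower bound, fix a small $\eta$ depending on $\alpha$, and put $\delta=1-\eta$. Given $\gamma$, take $t>2/\gamma$. Let $X=\{+1,-1\}$ with $U=\{0\}$. Let $B$ be one hub with its two sites, and let $A$ be those sites alone. Consider $\Gamma_i=\Pi_i[A,B]$. Any cover of large girth is a model when each site gets its label as its vector. The two windows $W^0,W^1$ are alike by Claim 4.4 and Lemma 4.2.

In $W^1$, the designated loops pair up all sites of principal nodes. Each pair has inner product $-\delta^2$.

In $\Gamma_0$, no component contains sites of principal nodes with both labels. Indeed, $\Gamma_0$ arises from two isolated sites by repeated padding. Since there are just two ports, each new site is linked only to copies of one old site. So padding never joins copies of different components. It follows that in $W^0$ the sites of principal nodes have pairwise nonnegative inner products.

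An input $10\eta$-close to $W^1_n$ therefore has $(1-O(\eta))n/2$ disjoint pairs at distance $2-O(\eta)$. In an input $10\eta$-close to $W^0_n$, all distances are at most $\sqrt2+10\eta$ once $O(\eta n)$ points are discarded. The values of MaxWM differ by a factor $\sqrt2-O(\eta)>\alpha$. Lemma 3.4 gives the bound $n^{1-\gamma}$.

For MaxTSP, replace every point by $q=\lceil1/\eta\rceil$ consecutive grid points along a new coordinate. Each distant pair then yields a path with $2q-1$ long edges. The optimal average edge length is at least $2-O(\eta)$ in the first case and at most $\sqrt2+O(\eta)$ in the second. Sizes not divisible by $q$ are reached by adding fewer than $q$ points. □

In particular, the exponential dependence on $d$ in [9] is unavoidable for both problems.

## 7. OTHER PROBLEMS

To apply Theorem 1, one checks stability and evaluates the objective on two explicit point sets. Below, facilities, medians and Steiner points may lie anywhere in space. Each facility costs $1$, in the scale of the unit ball.

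**THEOREM 4.** *There is $\epsilon_0>0$ such that a $(1+\epsilon_0)$-approximation of any of the following requires $n^{1-o(1)}$ bits in dynamic streams with $d=O(\log n)$ and even $n$: minimum perfect matching, TSP, Steiner tree, facility location, and $k$-median with $k=n/2$.*

**Proof:** Divide each cost by $n$. Stability is immediate for matching and TSP.

For the other three problems, adding or discarding a point changes the cost by at most $2$. Suppose the remaining distances agree within $\eta$. Give each $p_i$ a private extra coordinate of size $\sqrt{2\eta}$. The map from these lifted points to the $q_i$ is $1$-Lipschitz. By Kirszbraun's theorem it extends to the whole space. It therefore carries any solution for $P$ to one for $Q$ at an extra cost of at most $\sqrt{2\eta}\,n$. By symmetry the objective is stable.

Let $X$ consist of two equal unit vectors, with $U=\{0\}$. Then $X_n$ consists of $n/2$ doubled orthonormal vectors, and $X_n^\circ$ consists of $n$ orthonormal vectors. Up to $o(1)$, the normalized costs are as follows.

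| | Matching | TSP | Steiner tree | Facility location | $(n/2)$-median |
|---|---|---|---|---|---|
| $X_n$ | $0$ | $\sqrt2/2$ | $\le1/2$ | $\le1/2$ | $0$ |
| $X^\circ_n$ | $\sqrt2/2$ | $\sqrt2$ | $\ge\sqrt2/2$ | $\ge1$ | $\ge1/2$ |

Here we used that a Steiner tree has at least half the length of a minimum spanning tree, and that $j$ orthonormal vectors have $1$-median cost $\sqrt{j(j-1)}\ge j-1$. All normalized costs are at most $2$, so a multiplicative approximation gives an additive one. Theorem 1 applies. □

The maximum spanning tree, also considered in [9], is not stable, because moving one point can lengthen $n-1$ tree edges. Its weight is within a factor $2$ of $n-1$ times the diameter, so the bounds of [12, 21] apply to it.

## 8. CONCLUSIONS

In constant dimension, tolerance to small perturbations leads to small sketches. In high dimension, a stable and size-oblivious objective can be approximated to every accuracy in space $n^{1-\Omega(1)}$ only if uniform sampling already does so. For MaxWM and MaxTSP, the $1$-median cost gives the best factor attainable in that space.

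Our lower bounds concern one pass and use deletions in an essential way. The value of $n$ from which they hold grows very quickly as $\gamma$ decreases. It would be interesting to know whether $\sqrt2$ remains the threshold without deletions or with several passes, and to find the exact factors at which the problems of Theorem 4 begin to require almost linear space.
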